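# Add the Two Inequalities: A Short Convergence Proof for Adaptive Parameter Freezing Under a Mean-Square Gap Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen et al. bound the average squared gradient norm of Adaptive Parameter Freezing (APF) on non-convex losses. We obtain their bound, with smaller constants, by adding two inequalities and summing over time. The hypotheses are those their proof uses: a Lipschitz gradient, unbiased stochastic gradients with bounded second moment, and a mean-square bound on the gap between the real and virtual iterates. The ingredients are standard. The proof is much shorter than the original and one step shorter than the closest error-feedback argument. We also show that the bound can fail if the gap assumption is imposed only within each freezing period, as it is printed. Under a mean-square form of that per-period assumption, we prove convergence with a slower rate.**

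***Index Terms*—Federated learning, parameter freezing, non-convex optimization.**

## I. Introduction

Federated learning spends much of its time exchanging model parameters. Chen et al. [2] reduce this cost with *Adaptive Parameter Freezing* (APF), which suspends the updates of parameters that appear to have stabilized. Their main theoretical result [2, Theorem 2] bounds the average squared gradient norm along an APF run, without convexity and for arbitrary positive learning rates.

Their proof compares the run with a virtual sequence that receives every update. It bounds the gradient along the virtual sequence and then transfers that bound to the real one. Related error-feedback proofs [6] avoid the transfer by splitting off a cross term and applying Young's inequality.

Neither step is needed. Smoothness bounds the inner product of the real and virtual gradients, and the gap assumption bounds their squared distance. When the two estimates are added, the cross terms cancel.

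This article makes two contributions.

- We prove the bound of [2] under the smoothness, moment and mean-square gap hypotheses used in its proof (Theorem 1). The constants $(4,2,4)$ become $(2,1,1)$, and the same bound also covers the virtual gradients. Section IV contains the whole proof, which invokes no outside result.
- We show that the printed per-period assumption cannot replace the gap hypothesis (Proposition 2). In mean-square form, it still yields convergence with a weaker bound (Theorem 3). Neither result is needed for Theorem 1.

The saving over [2] is substantial. The saving over the argument of [6], adapted to APF, is a single step, and we do not claim a new proof technique.

## II. Background

### A. Adaptive Parameter Freezing: The Basics

Let $F:\mathbb R^d\to\mathbb R$ be a differentiable loss with finite infimum $F^\star$, and let $\Delta=F(\mathbf x_0)-F^\star$ for a deterministic initial model $\mathbf x_0$. As in [2], a communication round is modeled as one stochastic gradient step. We number the steps from 1, so that $\mathbf x_1=\mathbf x_0$ and

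$$\mathbf x_{k+1}=\mathbf x_k-\eta_kM_k\mathbf g_k. \tag{1}$$

Here $\eta_k>0$ is a deterministic learning rate and $\mathbf g_k$ is a stochastic gradient. The diagonal matrix $M_k$ has entry 0 at frozen coordinates and entry 1 at *active* ones. The history $\mathcal F_k$ before step $k$ determines $\mathbf x_k$, $M_k$ and $\mathbf g_1,\dots,\mathbf g_{k-1}$.

APF chooses the mask as follows. After an active step of a coordinate, it computes the ratio $|\sum u_i|/\sum|u_i|$ over that coordinate's increments in the last $\mathcal S$ steps. If the ratio is below a threshold $\gamma$, a counter $L$ increases by one. Otherwise $L$ is halved (we round down). The coordinate is then frozen for $L$ steps.

For a horizon $T$, write

$$H=\sum_{k=1}^T\eta_k,\qquad Q=\sum_{k=1}^T\eta_k^2,\qquad C=\sum_{k=1}^T\eta_k^3,$$

$$G=\frac1H\sum_{k=1}^T\eta_k\,\mathbb E\|\nabla F(\mathbf x_k)\|^2 .$$

With the constants $\beta,\sigma,\nu$ of Section IV, the bound of [2, Theorem 2] is

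$$G\le\frac{4\Delta+2\beta\sigma^2Q+4\beta^2\nu^2\gamma^2\sigma^2C}{H}. \tag{2}$$

### B. Prior Proofs and Their Limitations

Analyses of this kind build on the perturbed iterate framework of Mania et al. [7]. They use the virtual sequence

$$\tilde{\mathbf x}_1=\mathbf x_0,\qquad \tilde{\mathbf x}_{k+1}=\tilde{\mathbf x}_k-\eta_k\mathbf g_k. \tag{3}$$

Alistarh et al. [1] and Shi et al. [10] obtained bounds of the form (2) for sparsified gradients, and the proof in [2] takes the same steps as that in [10].

The shortest earlier argument we know for the real iterates is that of Karimireddy et al. [6, Theorem II]. It is stated for error feedback with a constant learning rate, but it carries over to APF. Yu et al. [12, Theorem 1] give a closely related proof for local SGD. They expand an inner product into squared norms, as we do, and use a learning rate restriction to drop one of them.

## III. Motivating Exploration

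Throughout, let $\mathbf a_k=\nabla F(\mathbf x_k)$ and $\mathbf b_k=\nabla F(\tilde{\mathbf x}_k)$. Descent along (3) controls $\langle\mathbf a_k,\mathbf b_k\rangle$, whereas (2) concerns $\|\mathbf a_k\|^2$. They are linked by

$$2\langle\mathbf a_k,\mathbf b_k\rangle+\|\mathbf a_k-\mathbf b_k\|^2=\|\mathbf a_k\|^2+\|\mathbf b_k\|^2. \tag{4}$$

This identity already appears in [2], [10] and [12]. However, [2] and [10] discard $\|\mathbf a_k\|^2$, the very term they want. They recover it through $\|\mathbf a_k\|^2\le2\|\mathbf a_k-\mathbf b_k\|^2+2\|\mathbf b_k\|^2$ and a second use of the Lipschitz condition.

The proof in [6] instead splits off $\langle\mathbf a_k-\mathbf b_k,\mathbf a_k\rangle$, applies Young's inequality with a free parameter, and absorbs one of the resulting terms. With parameter 1, this amounts to discarding $\|\mathbf b_k\|^2$.

We keep (4) intact, since the hypotheses directly bound each term on its left.

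## IV. Convergence Analysis

**Assumption 1. (Bounded Gradient.)** For every $k$, $\mathbb E[\mathbf g_k\mid\mathcal F_k]=\nabla F(\mathbf x_k)$ and $\mathbb E\|\mathbf g_k\|^2\le\sigma^2$.

**Assumption 2. ($\beta$-Smoothness.)** For all $\mathbf x,\mathbf y$,

$$F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\beta2\|\mathbf y-\mathbf x\|^2, \tag{5}$$

$$\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|\le\beta\|\mathbf x-\mathbf y\|. \tag{6}$$

**Assumption 3. (Parameter Gap.)** There are constants $\nu,\sigma^j\ge0$ with $\sum_j(\sigma^j)^2=\sigma^2$ such that, for every step $k$ and coordinate $j$,

$$\mathbb E|\mathbf x_k^j-\tilde{\mathbf x}_k^j|^2\le(\nu\gamma\eta_k\sigma^j)^2 .$$

*Justification of the Assumptions.* The proof in [2] uses all three.

- The moment bound is its Assumption 2, and unbiasedness enters in its equation (8).
- It prints (5) as the definition of smoothness and applies (6) in its equations (8) and (13).
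- Assumption 3 is the coordinatewise estimate used in its equation (10). Its printed Assumption 4 bounds only the first moment of the updates withheld in one freezing period. Section V shows that (2) is false under that literal reading.

All expectations below are finite. Indeed, the iterates are square integrable, $\nabla F$ grows at most linearly, and $F$ grows at most quadratically.

**Theorem 1 (Convergence Property).** *Under Assumptions 1–3, for every $T\ge1$ and all deterministic positive learning rates,*

$$\sum_{k=1}^T\eta_k\,\mathbb E\big[\|\nabla F(\mathbf x_k)\|^2+\|\nabla F(\tilde{\mathbf x}_k)\|^2\big]\le2\Delta+\beta\sigma^2Q+\beta^2\nu^2\gamma^2\sigma^2C .$$

*In particular, (2) holds.*

*Proof.* Apply (5) to the step (3) and take expectations. Since $\mathbf b_k$ is determined by $\mathcal F_k$, Assumption 1 gives

$$2\eta_k\mathbb E\langle\mathbf a_k,\mathbf b_k\rangle=2\eta_k\mathbb E\langle\mathbf g_k,\mathbf b_k\rangle\le2\,\mathbb E[F(\tilde{\mathbf x}_k)-F(\tilde{\mathbf x}_{k+1})]+\beta\sigma^2\eta_k^2 .$$

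By (6) and Assumption 3,

$$\eta_k\mathbb E\|\mathbf a_k-\mathbf b_k\|^2\le\beta^2\eta_k\sum_j\mathbb E|\mathbf x_k^j-\tilde{\mathbf x}_k^j|^2\le\beta^2\nu^2\gamma^2\sigma^2\eta_k^3 .$$

The two left sides add up to $\eta_k\mathbb E[\|\mathbf a_k\|^2+\|\mathbf b_k\|^2]$. Summing over $k$, the loss terms telescope to at most $2\Delta$. ∎

Suppose the constants do not depend on $T$. Then $\eta_k=T^{-1/2}$ gives $G=O(T^{-1/2})$. More generally, $G\to0$ for bounded learning rates with $H\to\infty$ and $Q/H\to0$.

## V. Assuming a Bound Only Within Each Freezing Period

By (1) and (3),

$$\mathbf x_k-\tilde{\mathbf x}_k=\sum_{i<k}\eta_i(I-M_i)\mathbf g_i .$$

APF never applies a withheld update later, so this sum runs over all past freezing periods. Equation (10) of [2] counts only the current one. The printed assumption likewise concerns one period. If coordinate $j$ is frozen at step $k$ for $L$ steps, it asks that

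$$\mathbb E\Big|\sum_{i=k}^{k+l}\eta_i\mathbf g_i^j\Big|\le\nu\gamma\eta_k\sigma^j\qquad(1\le l\le L). \tag{7}$$

### A. A Lesson From a One-Dimensional Run

**Proposition 2.** *For every $\gamma\in(0,1)$, there are a horizon $T$, a window $\mathcal S$, a constant learning rate, a constant $\nu$ and a one-dimensional APF run with the following properties. Assumptions 1 and 2 hold. Every period starting by step $T$ satisfies (7), even with the expectation removed. Nevertheless, (2) fails.*

*Proof.* Let $F(x)=x^2/2$ for $|x|\le1$ and $F(x)=|x|-1/2$ otherwise, and let $x_0=1$. Then $\beta=1$, $|F'|\le1$ and $\Delta=1/2$. Put $s=4/\gamma$ and $g_k=F'(x_k)+s\epsilon_k$, with independent uniform signs $\epsilon_k$. Thus $|g_k|\le\sigma:=s+1$.

For an integer $n\ge2$, take $T=n^4$, $\mathcal S=n^3$ and $\eta_k=\eta=4/T$. The counter starts at 0, and stability checks begin once the first window is full.

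*The right side of (2).* A period of length $L$ is preceded by periods of each length $1,\dots,L-1$. If it starts by step $T$, then $L(L-1)/2\le T$, so $L<2n^2$. Hence (7) holds on every sample path with $\nu\gamma=2n^2$. The right side of (2) then equals $1/2+264\sigma^2/n^4$.

*The left side of (2).* Every window up to step $T$ contains at least $m=\lfloor n/2\rfloor$ active steps. The signs at successive active steps are independent and uniform, because each mask is chosen before its sign is drawn.

By Hoeffding's inequality [5], a sum of $q$ such signs has absolute value at least $q/s$ with probability at most $2e^{-q/(2s^2)}$. Take a union bound over the blocks of $q\ge m$ consecutive signs among the first $T$ active steps. With probability at least $1-2T^2e^{-m/(2s^2)}$, every such block has a sum of absolute value below $q/s$. This probability tends to 1 as $n\to\infty$.

On this event, a window with $q$ active steps has ratio at most

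$$\frac{2q\eta}{(s-1)q\eta}=\frac{2\gamma}{4-\gamma}<\gamma .$$

Every check therefore passes, and the periods have lengths $1,2,3,\dots$. So at most $n^3+2n^2$ of the first $T$ steps are active, and

$$\max_{k\le T}|x_k-1|\le\eta\sigma(n^3+2n^2)=O(1/n).$$

Since $F'(1)=1$, we get $G\to1$, while the right side of (2) tends to $1/2$. Any sufficiently large $n$ gives the required run. ∎

### B. Convergence With a Slower Rate

Although (2) can fail, a mean-square per-period bound still gives convergence. Define

$$\mathbf r_1=0,\qquad\mathbf r_{k+1}=(I-M_k)(\mathbf r_k+\eta_k\mathbf g_k). \tag{8}$$

Then $\mathbf r_k^j$ sums the terms $\eta_i\mathbf g_i^j$ withheld since the last active step of coordinate $j$.

**Assumption 4. (Per-Period Gap.)** With constants as in Assumption 3, $\mathbb E|\mathbf r_k^j|^2\le(\nu\gamma\eta_k\sigma^j)^2$ for all $k$ and $j$.

**Theorem 3 (Per-Period Convergence).** *Let $R=(\Delta+\beta\sigma^2Q/2)/H$. Under Assumptions 1, 2 and 4, the iterates (1) satisfy*

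$$G\le R+\nu\gamma\sigma\sqrt R+\frac{\nu\gamma\sigma^2(\beta Q+\eta_{T+1})}{H}.$$

*Proof.* For the active coordinates, apply (5) to the step (1), take expectations and sum, as in the usual analysis of SGD [4]. This gives

$$\sum_{k=1}^T\eta_k\mathbb E\|M_k\mathbf a_k\|^2\le HR. \tag{9}$$

For the frozen coordinates, (8) gives $\eta_k(I-M_k)\mathbf g_k=\mathbf r_{k+1}-\mathbf r_k+M_k\mathbf r_k$. Take the inner product with $\mathbf a_k$, take expectations and sum by parts:

$$\begin{aligned}\sum_{k=1}^T\eta_k\mathbb E\|(I-M_k)\mathbf a_k\|^2={}&\mathbb E\langle\mathbf a_T,\mathbf r_{T+1}\rangle+\sum_{k=2}^T\mathbb E\langle\mathbf a_{k-1}-\mathbf a_k,\mathbf r_k\rangle\\&+\sum_{k=1}^T\mathbb E\langle M_k\mathbf a_k,\mathbf r_k\rangle .\end{aligned}\tag{10}$$

Put $c=\nu\gamma\sigma$. Assumption 4 gives $\mathbb E\|\mathbf r_k\|^2\le c^2\eta_k^2$, and Jensen's inequality gives $\mathbb E\|\mathbf a_T\|^2\le\sigma^2$. By (1) and (6), $\mathbb E\|\mathbf a_{k-1}-\mathbf a_k\|^2\le\beta^2\sigma^2\eta_{k-1}^2$. Cauchy–Schwarz and (9) therefore bound the three terms on the right of (10) by

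$$c\sigma\eta_{T+1},\qquad c\sigma\beta\sum_{k=2}^T\eta_{k-1}\eta_k\le c\sigma\beta Q,\qquad c\sum_{k=1}^T\eta_k\big(\mathbb E\|M_k\mathbf a_k\|^2\big)^{1/2}\le cH\sqrt R .$$

Add (9) and (10), and divide by $H$. ∎

For a fixed schedule with $H\to\infty$ and $Q/H\to0$, we have $(\eta_T/H)^2\le Q/H^2\to0$. Applying this at horizon $T+1$ shows that $\eta_{T+1}/H\to0$. Hence $G\to0$ under the learning rate conditions of [2, equation (16)]. For $\eta_k=T^{-1/2}$ and constants independent of $T$, Theorem 3 gives $G=O(T^{-1/4})$.

## VI. Additional Related Work

*Bounded-Gap Analyses.* Stich and Karimireddy [11] treat delayed, compressed and local updates through one virtual sequence. Nadiradze et al. [9] isolate a mean-square gap condition, called elastic consistency, of which Assumption 3 is a coordinatewise form. These works allow more general noise and restrict the learning rate.

*Masked and Frozen Training.* Mohtashami et al. [8] analyze masked SGD in terms of how much of the gradient norm the mask preserves. Cho et al. [3] use a similar quantity for freezing in pipeline-parallel training. Theorem 3 instead controls the frozen part of the gradient through the withheld updates.

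## VII. Discussions

*Other Update Rules.* The proof of Theorem 1 does not use (1). It applies to any adapted sequence satisfying Assumptions 1–3. In particular, [2] prints its virtual sequence with $\nabla F(\mathbf x_k)$ but computes with $\mathbf g_k$. The printed version is covered as well, because $\nabla F(\mathbf x_k)$ itself satisfies Assumption 1 in place of $\mathbf g_k$.

*Indexing.* The sums in [2] start at $k=1$ and telescope to $F(\mathbf x_0)$, which is why we set $\mathbf x_1=\mathbf x_0$. If a step with rate $\eta_0$ is taken first, summing from $k=0$ adds $\beta\sigma^2\eta_0^2$ to the bound in Theorem 1. Then (2) still follows whenever $\eta_0^2\le Q$, which includes constant learning rates.

*Limitations.* As in [2], the gap bounds are assumed rather than derived from the stability test. We do not know whether the rate in Theorem 3 is optimal.

## VIII. Conclusion

Under the hypotheses used in its original proof, the APF convergence bound follows by adding a descent estimate to a gap estimate and telescoping. A bound on each freezing period separately does not imply it. In mean-square form, such a bound still gives convergence, by summation by parts along the real iterates.
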